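# The exponential cost of lag selection for multiple autoregressive processes through fixed sign-invariant convex penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical convex penalties are designed to estimate autoregressive processes and select their lag in a single step. We ask how long the series must be for this to work uniformly over Gaussian $\epsilon$-stable processes with a common lag at most $K$. For penalties that do not depend on the data and are invariant under sign changes, accurate estimation with exact lag selection needs an effective series length exponential in $K$, even when all nonzero coefficients are bounded away from zero. As the accuracy and signal thresholds tend to zero, the optimal base tends to $r_\epsilon^{-2}$, where $r_\epsilon<1$ is a Bohr radius of the $\epsilon$-stable polynomials. An explicit norm attains every larger base, provided that each series has length polynomial in $K$ and logarithmic in the number of series. For sufficiently small $\epsilon$, an exponential lower bound holds for every fixed even convex penalty, and so for every norm. Thresholded least squares, in contrast, needs only polynomial lengths.

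**Keywords:** autoregressive process, hierarchical group norm, lag selection, sample complexity, Bohr radius.

## 1. Introduction

Panels of time series are common in economics, climatology and neuroscience. Their components often differ in length and in dynamics but share a range of serial dependence. Finding that range is the lag selection problem. The classical solution fits each order separately and compares the fits by an information criterion. A more recent proposal is to solve one convex program whose penalty sets the superfluous lags to zero.

Nicholson et al. (2020) developed this proposal for vector autoregressions, using the nested group norms of Zhao, Rocha and Yu (2009). Chakraborty, Lederer and von Sachs (2023), henceforth CLvS, adapted it to $M$ univariate $\epsilon$-stable processes of different lengths. They use a number of candidate lags that is almost linear in the shortest length, and they state bounds on the estimation error and on false discoveries. The false discoveries, however, are counted after the solution has been thresholded. Could a sharper analysis, or a better penalty, make the convex program select the lag by itself?

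We show that, for fixed sign-invariant penalties, this is possible only for lags logarithmic in the sample size, and we determine the constant.

Existing guarantees for exact selection rest on irrepresentable conditions (Zhao and Yu, 2006; Wainwright, 2009). This is the case for the autoregressive LASSO of Nardi and Rinaldo (2011) and for the hierarchical bandwidth estimator of Yu and Bien (2017). Yan and Bien (2017) showed that nested group norms shrink the deeper parameters more strongly. These results concern particular penalties. Lower bounds for whole classes of penalties were obtained by Zhang, Wainwright and Jordan (2017), for prediction with separable penalties, and by Celentano and Montanari (2022), for estimation with permutation-invariant convex penalties and independent Gaussian designs. In our problem there are only $K$ candidate orders, the population design has a bounded condition number, and the penalty may treat every lag and every series differently.

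**Current limitations and our contributions.**

**L1.** The failure of an irrepresentable condition rules out one penalty. It does not say whether another would succeed.

**C1.** Theorem 3.3 gives exponential lower and upper bounds for the best fixed sign-invariant penalty, with matching bases in the limit of small thresholds. For $\epsilon=0.1$ the limiting base lies between 17 and 19. For sufficiently small $\epsilon$, Theorem 3.5 extends the exponential lower bound to all fixed even penalties.

**L2.** The false discovery bound of CLvS comes with no lower bound.

**C2.** Tolerating $\Delta$ extra lags only divides the exponent in Theorem 3.3 by $\Delta+1$, up to a constant factor. For the norm of CLvS and long enough series, the worst-case overshoot of an accurate fit is at least proportional to the true lag, even if an oracle tunes it on the data (Theorem 3.6).

**L3.** CLvS argue that the average length of the series matters more than the shortest length. The right summary of the lengths is left open.

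**C3.** Once each series has a modest length, the exponential requirement falls on
$$T_*=\Big(\sum_m T_m\Big/\sum_m\sqrt{T_m}\Big)^2,$$
which lies between the average and the maximal length.

**Organization of the paper.** Section 2 sets notation and introduces the Bohr radius. Section 3 describes the model and states the main results, which are proved in Section 4. Section 5 discusses computation and thresholding. Auxiliary proofs and classical facts are in the appendices.

## 2. Preliminaries

### 2.1. General notations

- For $b\in\mathbb R^{M\times L}$, row $m$ is $b_m$, viewed as a column vector. The entrywise absolute value is $|b|$, and matrix inequalities are entrywise.
- $\operatorname{lag}(b)$ is the index of the last nonzero column, and $\|b\|=\sum_{j}\max_m|b_{mj}|$. The unit ball of this norm is the convex hull of the matrices $\sigma e_j^\top$ with $\sigma\in\{\pm1\}^M$.
- For $\tau\in\mathbb R^M$, the matrix $\tau b$ has rows $\tau_mb_m$.
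- For a polynomial $f=\sum_j f_jz^j$ of degree at most $L$, we put $[f]=-(f_1,\dots,f_L)^\top$.
- The positive constants $c,C$ may change from line to line. They never depend on $M$, $L$, $K$, $\Delta$, the lengths or the penalty.

### 2.2. Notations for autoregressive processes

The process $x_t=\sum_j\beta_jx_{t-j}+U_t$ has reverse characteristic polynomial $a(z)=1-\sum_j\beta_jz^j$, so that $\beta=[a]$. All coefficients are real.

**Definition 2.1 ($\epsilon$-stability; CLvS).** For $\epsilon\in(0,1)$, the polynomial $a$ is $\epsilon$-stable if $\epsilon\le|a(z)|\le\epsilon^{-1}$ whenever $|z|\le1$.

Take unit innovation variance. The autocovariance matrix $\Gamma=(\gamma(i-j))_{i,j\le L}$ of an $\epsilon$-stable process then has eigenvalues in $[\epsilon^2,\epsilon^{-2}]$, because its symbol is $|a|^{-2}$. The Yule–Walker equations give, for $\deg a<n\le L$,
$$\big(\Gamma\,[z^na(1/z)]\big)_j=-\gamma(n-j)+\sum_i\beta_i\gamma(n-j-i)=0\qquad(j<n).\tag{1}$$
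The vectors $[z^na(1/z)]$ are the update directions of the Levinson–Durbin recursion.

**Definition 2.2 (Bohr radius).** Let $r_\epsilon$ be the largest $r\in[0,1]$ such that $\sum_j|\beta_j|r^j\le1$ for every $\epsilon$-stable polynomial of any degree.

**Proposition 2.3 (Value of the Bohr radius).** *For every $\epsilon\in(0,1)$ we have $\epsilon\le r_\epsilon<1$. Put $\alpha=\frac4\pi\log\frac1\epsilon$ and $F(z)=e^{\alpha\arctan z}=\sum_jF_jz^j$. If $\epsilon\le1/6$, then $r_\epsilon$ is the positive solution of $\sum_{j\ge1}|F_j|r^j=1$, and*
$$\tanh\frac{\log2}{\alpha}\le r_\epsilon\le\tan\frac{\log 2}{\alpha}.$$

The proof is in Appendix A.

## 3. Statistical Model and Estimator

### 3.1. Statistical model

We observe $M$ independent stationary autoregressive processes with standard Gaussian innovations. Series $m$ is observed at times $1-L,\dots,T_m$. Regressing on $L$ lags gives
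$$y_m=X_m\beta_m+U_m,\qquad X_m\in\mathbb R^{T_m\times L}.$$
We write
$$D=\sum_mT_m,\qquad S=\sum_m\sqrt{T_m},\qquad T_*=(D/S)^2,\qquad T_{\min}=\min_mT_m.$$

The class $\mathcal B_k(\epsilon,\eta)$ consists of the matrices $\beta$ whose rows have $\epsilon$-stable polynomials of degree exactly $k$, and whose nonzero entries have modulus at least $2\eta$. These are the common-lag, stability and $\beta$-min assumptions of CLvS.

### 3.2. Estimator

We study the minimisers $\hat\beta$ of
$$\frac12\sum_{m=1}^M\|y_m-X_mb_m\|_2^2+P(b),\qquad b\in\mathbb R^{M\times L}.\tag{2}$$

**Definition 3.1 (Penalty).** A penalty is a convex function $P:\mathbb R^{M\times L}\to[0,\infty)$ with $P(0)=0$. It may depend on all sizes and class parameters, but not on the observations. It is *even* if $P(-b)=P(b)$, and *sign-invariant* if $P(b)=P(|b|)$.

The tuning parameter is part of $P$. Weighted LASSO, elastic net, sorted $\ell_1$, and overlapping or latent group penalties are all sign-invariant. CLvS use a multiple of
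$$\mathcal N(b)=\sum_{l=1}^L\sqrt{M(L-l+1)}\,\Big(\sum_m\sum_{j\ge l}b_{mj}^2\Big)^{1/2}.$$
A sign-invariant penalty is monotone: if $|b|\le|b'|$, then $b$ is a convex combination of sign changes of $b'$, so $P(b)\le P(b')$.

**Definition 3.2 (Correctness and validity).** Let $\Delta\ge0$ be an integer. An estimate of $\beta\in\mathcal B_k(\epsilon,\eta)$ is $(\eta,\Delta)$-*correct* if
$$\|\hat\beta-\beta\|\le\eta\quad\text{and}\quad\operatorname{lag}(\hat\beta)\le k+\Delta.$$
A penalty is $(\epsilon,\eta,\Delta)$-*valid up to order* $K\le L$ if, for every $1\le k\le K$ and every $\beta\in\mathcal B_k(\epsilon,\eta)$, program (2) has a correct minimiser with probability at least $2/3$.

A correct estimate has lag at least $k$, and it is stable if $\eta<\epsilon$. Validity becomes a stronger requirement as $\epsilon$ or $\eta$ decreases.

**Example (Weighted LASSO).** The following informal calculation suggests the answer. Let $M=1$ and $P(b)=\sum_j\omega_j|b_j|$. If the fit has the true lag $k$, then by (1) its residual correlations satisfy $s_{k+1}\approx\sum_i\beta_is_{k+1-i}$. Optimality gives $s_j=\omega_j\operatorname{sgn}\hat\beta_j$ on the support, and $|s_{k+1}|\le\omega_{k+1}$. Unfavourable signs therefore force $\omega_{k+1}\gtrsim\sum_i|\beta_i|\omega_{k+1-i}$. For $\omega_j\propto r^{-j}$, this is the inequality of Definition 2.2. The weights must start above the noise level $\sqrt{T_1}$ and end below the signal level $T_1$, which leaves room for only logarithmically many lags.

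### 3.3. Main results

**Theorem 3.3 (Main Theorem).** *Let $\epsilon\in(0,1)$.*

1. *For every $r\in(r_\epsilon,1)$ there are $\eta_0,C>0$, depending only on $\epsilon$ and $r$, with the following property. If $\eta\le\eta_0$, $T_{\min}\ge C(\Delta+1)^4$, and some sign-invariant penalty is $(\epsilon,\eta,\Delta)$-valid up to order $K$, then*
$$T_*\ge C^{-1}r^{-2K/(\Delta+1)}.$$

2. *Let $\eta\in(0,1)$ and $K\le L$. Suppose either that $\Delta=0$ and $r\in(0,r_\epsilon)$, or that $\Delta\le K$ and $r=\epsilon^4/4$. There is $C=C(\epsilon,\eta,r)$ such that the sign-invariant norm (8) below is $(\epsilon,\eta,\Delta)$-valid up to order $K$ whenever*
$$T_{\min}\ge CK^4\log(2MK)\quad\text{and}\quad T_*\ge CK^4r^{-2K/(\Delta+1)}.$$

Letting $r$ approach $r_\epsilon$ from both sides gives the following.

**Corollary 3.4 (Largest selectable lag).** *Let $K^*$ be the largest order up to which some sign-invariant penalty is $(\epsilon,\eta,0)$-valid. Let $T_*\to\infty$ with $L/\log T_*\to\infty$ and $T_{\min}\ge(\log T_*)^5\log(2M)$. Then*
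$$\lim_{\eta\downarrow0}\liminf\frac{K^*}{\log T_*}=\lim_{\eta\downarrow0}\limsup\frac{K^*}{\log T_*}=\frac1{2\log(1/r_\epsilon)}.$$

The next result also covers penalties such as the fused LASSO and Hankel nuclear norms.

**Theorem 3.5 (Even penalties).** *There are absolute constants $\epsilon_0,\eta_0,c,C>0$ with the following property. If $\epsilon\le\epsilon_0$, $\eta\le\eta_0$, $T_{\min}\ge C$, and some even penalty is $(\epsilon,\eta,0)$-valid up to order $K$, then $T_*\ge C^{-1}e^{cK}$.*

For the norm $\mathcal N$, neither long series nor data-driven tuning helps.

**Theorem 3.6 (False discoveries along the whole path).** *For every $\epsilon\in(0,1)$ there are $\eta,C>0$ with the following property. Let $\Delta\ge0$, $L\ge C(\Delta+1)$ and $T_{\min}\ge C(\Delta+1)^4$. Then there are $k\le C(\Delta+1)$ and $\beta\in\mathcal B_k(\epsilon,\eta)$ such that, with probability at least $1/3$, no minimiser of (2) with $P=\lambda\mathcal N$ is $(\eta,\Delta)$-correct for any $\lambda\ge0$.*

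## 4. Statistical Guarantees and Their Limits

Let $\Gamma_m$ be the autocovariance matrix of series $m$, and let $G_m=X_m^\top X_m$. For nonempty sets of lags $I,J$, put
$$W_m(I,J)=\|(X_m^\top U_m)_I\|_2+\|(G_m-T_m\Gamma_m)_{IJ}\|_F.$$
Fact C.1, applied to each entry, gives
$$\mathbb E\,W_m(I,J)^2\le C|I||J|T_m.\tag{3}$$
Given $\hat\beta$, write $v_m=\beta_m-\hat\beta_m$ and
$$s_m=X_m^\top(y_m-X_m\hat\beta_m)=X_m^\top U_m+G_mv_m.\tag{4}$$
Then $\hat\beta$ minimises (2) if and only if $s\in\partial P(\hat\beta)$.

### 4.1. A comparison inequality

A correct minimiser forces the penalty to increase along the Levinson–Durbin directions, up to a small error.

**Lemma 4.1 (Comparison).** *Fix $\epsilon,\eta\in(0,1)$ and $B\ge1$. There are $c,C>0$ with the following property. Let $T_{\min}\ge C$ and $\beta\in\mathcal B_k(\epsilon,\eta)$. Let $d\in\mathbb R^{M\times L}$ be deterministic and satisfy, for every $m$,*
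$$(\Gamma_md_m)_j=0\quad(j\le k+\Delta),\qquad \|d_m\|_2\ge B^{-1},\qquad\|d_m\|_1\le B.$$
*On an event of probability at least $0.4$, there is $\tau\in\{1\pm\eta\}^M$ such that, for every penalty $P$, every $(\eta,\Delta)$-correct minimiser satisfies*
$$P(\hat\beta)\le CD,\qquad P(\beta+\tau d)\ge P(\hat\beta)+cS-CM(k+\Delta)^2.\tag{5}$$

*Proof.* Let $J=\{1,\dots,k+\Delta\}$ and $Z_m=d_m^\top X_m^\top U_m$. Take $\tau_m=1+\eta$ if $Z_m\ge0$, and $\tau_m=1-\eta$ otherwise. Put
$$\xi_m=W_m(J,J)+2\|((G_m-T_m\Gamma_m)d_m)_J\|_2.$$
For a correct minimiser, $v_m$ is supported on $J$ and $\|v_m\|_2\le1$. In particular $v_m^\top\Gamma_md_m=0$. By (4),
$$\langle s_m,v_m+\tau_md_m\rangle\ge\tau_mZ_m+\epsilon^2T_m\|v_m\|_2^2-\xi_m\|v_m\|_2\ge\tau_mZ_m-\frac{\xi_m^2}{4\epsilon^2T_m}.$$
The subgradient inequality therefore gives
$$P(\beta+\tau d)-P(\hat\beta)\ge\sum_mZ_m+\eta\sum_m|Z_m|-\sum_m\frac{\xi_m^2}{4\epsilon^2T_m}.$$
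Comparing $\hat\beta$ with $0$ in (2) also gives $P(\hat\beta)\le\frac12\sum_m\|y_m\|_2^2$. Neither bound involves $P$ on its right side.

Each $Z_m$ is a sum of martingale differences, with variance $T_md_m^\top\Gamma_md_m\ge T_m\epsilon^2/B^2$. Put $x=\epsilon/(1000B)$. For large $T_{\min}$, the normal approximation in Fact C.1 yields
$$\mathbb P\Big(\sum_mZ_m\ge0\Big)\ge0.49,\qquad\mathbb P\big(|Z_m|\le x\sqrt{T_m}\big)\le0.01.$$
By Markov's inequality, the indices with $|Z_m|\le x\sqrt{T_m}$ contribute more than half of $S$ with probability at most $0.02$. Otherwise $\sum_m|Z_m|\ge xS/2$.

Fact C.1 also gives $\mathbb E\xi_m^2\le C|J|^2T_m$, and $\mathbb E\|y_m\|_2^2\le T_m/\epsilon^2$. Hence each of the bounds $\sum_m\xi_m^2/T_m\le CM|J|^2$ and $\sum_m\|y_m\|_2^2\le CD$ fails with probability at most $0.02$. All four events hold together with probability at least $0.43$. ∎

If $P$ is valid, this event meets the event that a correct minimiser exists, because $0.4+2/3>1$. Fixing an outcome in the intersection turns (5) into a deterministic statement about $P$. We may therefore combine inequalities obtained from different models.

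### 4.2. Lower bound for sign-invariant penalties

We construct a chain of models in which a Levinson–Durbin step shifts the last coefficients by one place and shrinks them.

Fix $r\in(r_\epsilon,1)$. There is an $\epsilon$-stable $h(z)=1-\sum_{i=1}^ph_iz^i$ with $\sum_i|h_i|r^i>1$. After a slight dilation of $z$ and a small perturbation, we may assume that $\epsilon<|h|<\epsilon^{-1}$ on the closed disk and that no $h_i$ vanishes. Define $\theta\in(0,r)$ and $u_1,\dots,u_p>0$ by
$$\sum_{i=1}^p|h_i|\theta^i=1,\qquad u_i=\sum_{j=i}^p|h_j|\theta^{j-i+1}.$$
Then $u_1=1$ and $u_i-\theta|h_i|=\theta u_{i+1}$, where $u_{p+1}=0$. For $n\ge n_0:=2p+1$, let
$$a_n(z)=h(z)-\delta\sum_{i=1}^p\operatorname{sgn}(h_i)\,u_i\,z^{n-i}.$$
Fix $\delta>0$ so small that every $a_n$ is $\epsilon$-stable and $\theta\delta^2u_i<|h_i|$ for all $i$. Expanding gives
$$a_n(z)-\theta\delta z^na_n(1/z)=1-\sum_{i=1}^p\operatorname{sgn}(h_i)\big(|h_i|-\theta\delta^2u_i\big)z^i-\theta\delta\Big(z^n+\sum_{i=1}^{p-1}\operatorname{sgn}(h_i)u_{i+1}z^{n-i}\Big).\tag{6}$$

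Put $w=\Delta+1$. Let $\beta^{(0)}$, $\beta^{(n)}$ and $d^{(n)}$ have all rows equal to
$$[h(z^w)],\qquad[a_n(z^w)],\qquad[-\theta\delta z^{wn}a_n(z^{-w})],$$
respectively. The model $\beta^{(n)}$ has lag $w(n-1)$. By (1), the pair $(\beta^{(n)},d^{(n)})$ satisfies the assumptions of Lemma 4.1 when $wn\le L$ and $\eta$ is small, with $B$ independent of $n$ and $w$.

Put $b^{(n)}=(|\beta^{(n)}|-\eta)_+$ entrywise, and fix $\mu\in(0,1)$ with $(1-\mu)r>\theta$.

**Lemma 4.2 (Contraction).** *There is $\eta_0=\eta_0(\epsilon,r)>0$ such that, for $\eta\le\eta_0$, $n_0\le n\le L/w$ and $\tau\in\{1\pm\eta\}^M$,*
$$|\beta^{(n)}+\tau d^{(n)}|\le(1-\eta)\Big(\mu b^{(n)}+(1-\mu)\big(rb^{(n+1)}+(1-r)b^{(0)}\big)\Big).\tag{7}$$

*Proof.* First set $\eta=0$. By (6), the entries of the two sides are as follows, where $1\le i\le p$.

| Lag | Left side | Right side |
|---|---|---|
| $wi$ | $\lvert h_i\rvert-\theta\delta^2u_i$ | $\lvert h_i\rvert$ |
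| $w(n+1-i)$ | $\theta\delta u_i$ | at least $(1-\mu)r\delta u_i$ |
| $w(n-p)$ | $0$ | $\mu\delta u_p$ |

All these inequalities are strict, with gaps independent of $n$ and $w$. A positive $\eta$ changes each entry by at most $C\eta$. At every other lag, both $\beta^{(n)}$ and $d^{(n)}$ vanish. ∎

*Proof of Theorem 3.3, part 1.* It suffices to treat $\eta=\eta_0$. Let $N=\lfloor K/w\rfloor$. We may assume $N>n_0$, since otherwise the claim follows from $T_*\ge1$. Put
$$f_n=P(b^{(n)})-P(b^{(0)})\ge0.$$
A correct estimate of $\beta^{(n)}$ satisfies $|\hat\beta|\ge b^{(n)}$, so $P(\hat\beta)\ge P(b^{(n)})$. Thus (5) gives $f_N\le CD$. For $n_0\le n<N$, combining (5), (7), monotonicity and convexity gives
$$f_n+cS-CMw^2n^2\le\mu f_n+(1-\mu)rf_{n+1}.$$
Multiply by $r^n$ and sum over $n$. The terms in $f$ telescope, leaving
$$r^Nf_N\ge cr^{n_0}S-CMw^2\sum_{n\ge1}n^2r^n.$$
Since $S\ge M\sqrt{T_{\min}}$, the right side is at least $cr^{n_0}S/2$ once $T_{\min}\ge Cw^4$. Hence $D/S\ge cr^{-N}$, and squaring proves the claim. ∎

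*Proof of Theorem 3.6.* Use the same models, with $r=(1+r_\epsilon)/2$ and $\eta=\eta_0$. Let $N>n_0$, $L\ge wN$ and $T_{\min}\ge C(wN)^4$.

Suppose that, for each $n_0\le n<N$, the path under $\beta^{(n)}$ contains a correct minimiser with probability at least $2/3$. The event of Lemma 4.1 covers all $\lambda$ at once, and $cS-CM(wn)^2>0$. So for some outcome, some $\lambda$ and some $\tau$,
$$\lambda\big(\mathcal N(\beta^{(n)}+\tau d^{(n)})-\mathcal N(b^{(n)})\big)>0.$$
By (7) and $b^{(0)}\le b^{(n+1)}$, it follows that
$$\mathcal N(b^{(n)})\le(1-\eta)\max\{\mathcal N(b^{(n)}),\mathcal N(b^{(n+1)})\}.$$
Therefore $\mathcal N(b^{(N)})\ge(1-\eta)^{n_0-N}\mathcal N(b^{(n_0)})$.

On the other hand, the first $w$ groups contain all of $b^{(n)}$, and at most $wn$ groups are nonzero. Hence
$$cMw\sqrt L\le\mathcal N(b^{(n)})\le CMwn\sqrt L.$$
This gives $(1-\eta)^{n_0-N}\le CN$, which is false for a large $N$ depending only on $\epsilon$. ∎

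### 4.3. A matching norm

We now prove part 2 of Theorem 3.3. Penalty weights that increase with the lag appear already in Song and Bickel (2011). We combine geometric weights with a term through which the long series select the lag for the short ones. The verification uses the primal–dual witness method of Wainwright (2009).

Partition the lags into consecutive blocks $I_1,I_2,\dots$ of size $w=\Delta+1$, the last possibly shorter. Write $b_{m,l}$ for the restriction of $b_m$ to $I_l$. Put $\rho=r/r_\epsilon$ in the first case of the theorem and $\rho=1/2$ in the second. Define
$$g_l(b)=\sum_m\frac{T_m}D\|b_{m,l}\|_2,\qquad A=\frac2{\epsilon\eta},\qquad\kappa_l=C_1KSl^2,\qquad\omega_l=C_2KSr^{-l}.$$
The constant $C_1$ is fixed in Step 2 below. Then $C_2$ is chosen so that $(1-\rho)\omega_l\ge A\sum_{j\le l}\kappa_j$ for all $l$. The penalty is
$$P(b)=\sum_l\omega_lg_l(b)+\sum_l\kappa_l\Big(\max_m\|b_{m,l}\|_2-A\sum_{j\ge l}g_j(b)\Big)_+.\tag{8}$$
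The identity $(x-y)_+=\max\{x,y\}-y$ writes $P$ as a positive combination of the $g_l$ and of maxima of seminorms. So $P$ is a sign-invariant norm.

Fix $\beta\in\mathcal B_k(\epsilon,\eta)$ with $k\le K$. Let $l_0=\lceil k/w\rceil$ and $J=I_1\cup\dots\cup I_{l_0}$, so that $|J|\le k+\Delta\le2K$. The choice of $C_2$ gives
$$P(b)\ge P_0(b):=\sum_{l\le l_0}\omega_lg_l(b)+\sum_{l>l_0}\Big(\rho\omega_lg_l(b)+\kappa_l\max_m\|b_{m,l}\|_2\Big).$$

**Step 1: a weighted irrepresentable condition.** Let $\Gamma=\Gamma_m$. If $t\in\mathbb R^J$ satisfies $\|t_{I_l}\|_2\le r^{-l}$ for $l\le l_0$, then
$$\|\Gamma_{I_lJ}\Gamma_{JJ}^{-1}t\|_2\le\rho r^{-l}\qquad(l>l_0).\tag{9}$$
In the first case, $\Gamma_{\cdot J}\Gamma_{JJ}^{-1}t$ extends $t$ and, by (1), obeys $t_l=\sum_i\beta_{mi}t_{l-i}$ for $l>k$. Since $\sum_i|\beta_{mi}|r^i\le r/r_\epsilon$, induction proves (9). In the second case, the left side is at most $\epsilon^{-4}\|t\|_2\le2\epsilon^{-4}r^{-l_0}=\frac12r^{-l_0-1}$.

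**Step 2: control of the noise.** With probability at least $2/3$, both of the following hold:
$$W_m(J,J)\le\frac{\epsilon^2\eta T_m}{8K}\quad\text{for all }m,\tag{10}$$
$$\sum_m\big(W_m(I_l,J)+\epsilon^{-4}W_m(J,J)\big)<\kappa_l\quad\text{for all }l>l_0.\tag{11}$$
For (10), it suffices that each of at most $6MK^2$ entries be bounded by $cT_m/K^2$. By Fact C.1, each bound fails with probability at most $2e^{-cT_m/K^4}$. So (10) fails with probability at most $1/6$ under the assumption on $T_{\min}$.

By (3), the left side of (11) has expectation at most $CKS$. So (11) fails with probability at most $(C/C_1)\sum_ll^{-2}$, which is at most $1/6$ for large $C_1$.

**Step 3: the restricted minimiser is correct.** Let $\hat\beta$ minimise (2), with penalty $P_0$, among matrices supported on $J$. Then
$$\|s_{m,l}\|_2\le T_m\omega_l/D\qquad(l\le l_0).$$
By (10), the eigenvalues of $(G_m)_{JJ}$ are at least $\epsilon^2T_m/2$. Using (4) and the assumption on $T_*$,
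$$\|v_m\|_2\le\frac2{\epsilon^2D}\sum_{l\le l_0}\omega_l+\frac\eta{4K}\le\frac{CKr^{-K/w}}{\sqrt{T_*}}+\frac\eta{4K}\le\frac\eta{2K}.$$
Hence $\|\hat\beta-\beta\|\le\eta$ and $\operatorname{lag}(\hat\beta)\le k+\Delta$.

**Step 4: global optimality.** Write $s_m=T_m\Gamma_mv_m+\zeta_m$. Since $\|v_m\|_2\le1$, we have $\|(\zeta_m)_I\|_2\le W_m(I,J)$ for every $I$. Eliminating $v_m$ gives, for $l>l_0$,
$$s_{m,l}=(\Gamma_m)_{I_lJ}(\Gamma_m)_{JJ}^{-1}(s_m)_J+\Big((\zeta_m)_{I_l}-(\Gamma_m)_{I_lJ}(\Gamma_m)_{JJ}^{-1}(\zeta_m)_J\Big).$$
By (9), the first term has norm at most $\rho T_m\omega_l/D$. By (11), the norms of the second terms sum over $m$ to less than $\kappa_l$. These are the subgradient conditions for the two terms of $P_0$ on block $l$. So $\hat\beta$ is a global minimiser for $P_0$.

Finally, $\|\hat\beta_m\|_2\le\epsilon^{-1}+\eta\le2/\epsilon$, while $|\hat\beta_{mk}|\ge\eta$ for all $m$ gives $Ag_{l_0}(\hat\beta)\ge2/\epsilon$. Thus all positive parts in (8) vanish at $\hat\beta$, and $P(\hat\beta)=P_0(\hat\beta)$. Since $P\ge P_0$, the matrix $\hat\beta$ is also a minimiser for $P$. ∎

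### 4.4. Lower bound for even penalties

Even penalties need not be monotone, so we compare the maxima of $P$ over balls. An *absolutely convex combination* is a linear combination whose coefficients have moduli summing to at most one. The next lemma is proved in Appendix B.

**Lemma 4.3 (Test models).** *There are absolute constants $\epsilon_0\le1/2$, $\eta_0\le1/8$, $B\ge2$, $R\ge1$ and $\nu\in\mathbb N$ with the following property. For each $j\ge1$ with $j+\nu\le L$ and each $\sigma\in\{\pm1\}^M$, there are finitely many pairs $(\beta,d)$ that are supported on lags at most $j+\nu$, satisfy the assumptions of Lemma 4.1 with $(\epsilon,\eta,\Delta)=(\epsilon_0,\eta_0,0)$, and are such that:*

*(a) $\|\beta+\tau d\|\le R/2$ for all $\tau\in\{1\pm\eta_0\}^M$;*

*(b) some absolutely convex combination of the matrices $\beta$ lies within distance $1/8$ of $2R\sigma e_j^\top$.*

*Proof of Theorem 3.5.* We may take $\epsilon=\epsilon_0$ and $\eta=\eta_0$. Put
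$$Q_k=\max\{P(b):\|b\|\le R,\ \operatorname{lag}(b)\le k\},$$
and let $k+\nu<K$. Apply Lemma 4.1 to all test models with $j\le k$. By (a) and convexity, each yields a deterministic matrix $\tilde\beta$ within distance $1/8$ of $\beta$, of lag at most $k+\nu$, with
$$P(\tilde\beta)\le\min\big\{CD,\ \tfrac12Q_{k+\nu}-cS+CM(k+\nu)^2\big\}.\tag{12}$$

By (b), every $b$ with $\|b\|\le R$ and $\operatorname{lag}(b)\le k$ can be written as $(b'+b'')/2$. Here $b'$ is an absolutely convex combination of the matrices $\tilde\beta$, while $\|b''\|\le1/4$ and $\operatorname{lag}(b'')\le k+\nu$. As $P$ is even and convex, $b'$ also obeys (12). Moreover $P(b'')\le Q_{k+\nu}/2$. Therefore
$$Q_{k+\nu}\ge2Q_k+cS-CM(k+\nu)^2.\tag{13}$$

To bound $Q_k$ from above, apply Lemma 4.1 to the models $\frac12\sigma e_j^\top$ for $j\le k+\nu$, with directions given by (1) for $n=j+1$. We obtain matrices within distance $1/8$ of these models, of lag at most $k+\nu$, on which $P\le CD$. Comparing support functions shows that their convex hull contains the ball of radius $3/8$ in the matrices of lag at most $k+\nu$. Thus $P(b'')\le CD$, and (12) gives $Q_k\le CD$.

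Let $N$ be the largest integer with $(N+1)\nu<K$; we may assume $N\ge2$. Iterating (13) along $k=\nu,2\nu,\dots,(N-1)\nu$ gives
$$2^{-N}Q_{N\nu}\ge cS/4-CM\ge cS/8$$
for large $T_{\min}$. Hence $D/S\ge c2^N$. ∎

## 5. Algorithmic Aspects

For $\Delta=0$, the norm (8) is built from sums and maxima of absolute values, so (2) is a quadratic program of polynomial size. For $\Delta>0$ it is a second-order cone program.

The exponential requirement disappears if one thresholds. Fit the first $K$ lags by unpenalised least squares. Under (10) with $J=\{1,\dots,K\}$, the calculation in Step 3 gives $\|v_m\|_2\le\eta/(4K)$. Setting all entries of modulus at most $\eta$ to zero then gives an $(\eta,0)$-correct estimate. This needs only $T_{\min}\ge CK^4\log(2MK)$.

The algorithm of CLvS thresholds before it reads off the lag, so our lower bounds do not apply to its final output. They show that this step cannot be dropped, even if the convex program is solved exactly.

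## 6. Conclusion

Under the length conditions of Corollary 3.4, and in the limit of small thresholds, the best fixed sign-invariant convex penalty estimates $\epsilon$-stable processes and selects their common lag up to order $\log T_*/(2\log(1/r_\epsilon))$. For sufficiently small $\epsilon$ and $\eta$, no fixed even penalty gets beyond a multiple of $\log T_*$.

These are worst-case statements about least squares with simultaneous estimation and selection. Apart from Theorem 3.6, they do not cover penalties chosen from the data, such as the adaptive weights of Wang, Li and Tsai (2007). We have not determined the exact exponent for even penalties, and convex penalties without any symmetry remain open.

## Appendix A. Proof of Proposition 2.3

For an $\epsilon$-stable polynomial, Parseval's identity gives $\sum_j\beta_j^2\le\epsilon^{-2}-1$. By Cauchy–Schwarz, $\sum_j|\beta_j|\epsilon^j\le1$. Hence $r_\epsilon\ge\epsilon$.

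The function $\arctan$ maps the open disk conformally onto the strip $|\operatorname{Re}z|<\pi/4$, so $\epsilon<|F|<\epsilon^{-1}$ on the open disk. For $t<1$, all sufficiently long Taylor polynomials of $F(tz)$ are therefore $\epsilon$-stable, and they have real coefficients. Taking limits gives $\sum_{j\ge1}|F_j|r_\epsilon^j\le1$.

The function $F(\mathrm it)=e^{\mathrm i\alpha\operatorname{artanh}t}$ has no limit as $t\uparrow1$, so $\sum_j|F_j|=\infty$. Thus $\sum_{j\ge1}|F_j|r^j=1$ has a solution $r'\in(0,1)$, and $r_\epsilon\le r'$. Comparing coefficients,
$$e^{\alpha\arctan r'}\le2\le e^{\alpha\operatorname{artanh}r'}.$$
For $\epsilon\le1/6$, this gives the stated bounds for $r'$ and shows that $r'<1/3$.

It remains to prove $r_\epsilon\ge r'$ in this case. We use the subordination argument of Bhowmik and Das (2018). Every $\epsilon$-stable $a$ equals $F\circ\phi$, where $\phi=\tan(\alpha^{-1}\log a)$ maps the open disk into itself and fixes $0$. Schwarz's lemma and Fact C.2, applied to $\phi(z)/z$, give $\sum_j|\phi_j|r'^j\le r'$. The norm $f\mapsto\sum_j|f_j|r'^j$ is submultiplicative, so
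$$\sum_j|\beta_j|r'^j\le\sum_{j\ge1}|F_j|r'^j=1.\qquad∎$$

## Appendix B. Proof of Lemma 4.3

Fix an integer $i$ such that $R=6+4\pi i$ satisfies $(3/2)^i\ge4R$. Convergence of power series below means convergence of their coefficients in $\ell_1$. We first construct pairs that satisfy (b) and $\|\beta+d\|\le R/2-1$.

**Lags $j>3i$.** Put $p=2i$ and $n=j+i>2p$. Let $h$ range over
$$h^{(l)}(z)=(1+\tfrac34z)^{2l}(1-\tfrac34z)^{2(i-l)},\qquad0\le l\le i,$$
and put $h^*(z)=z^ph(1/z)$. The quotient $h^*/h$ is a Blaschke product of degree $p$. For $\theta\in[1/2,1)$, let row $m$ of $\beta$ have polynomial
$$a=h+\sigma_m\theta z^{n-p}h^*.$$
It has degree $n$ and satisfies $(1-\theta)|h|\le|a|\le2|h|$ on the closed disk.

Let $q$ be a nonzero Taylor polynomial of $1/h-1$, and set $d_m=[\sigma_mq(z)z^na(1/z)]$. Since $q(0)=0$, identity (1) gives the required orthogonality. Moreover,
$$a+\sigma_mq\,z^na(1/z)=(1+\theta q)h+\sigma_mz^{n-p}(\theta+q)h^*.$$
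As $\deg q\to\infty$ and $\theta\to1$, we have $(1+\theta q)h\to1$ and $(\theta+q)h^*\to h^*/h$. By Fact C.3, we can fix the polynomials $q$ and a common $\theta$ so that $\|\beta+d\|\le2+\pi p=R/2-1$ for all $l$.

Include also the models with $-\sigma$ in place of $\sigma$. Half the difference of two corresponding models has rows $[\sigma_m\theta z^nh^{(l)}(1/z)]$. The binomial theorem gives
$$2^{-i}\sum_{l=0}^i\binom il(-1)^{i-l}h^{(l)}(z)=(3z/2)^i.$$
So the absolutely convex hull of the models contains $\theta(3/2)^i\sigma e_j^\top$, and hence $2R\sigma e_j^\top$.

**Lags $j\le3i$.** The polynomial $f(\zeta)=1+2R\zeta+2R^2\zeta^2$ is positive on the real line, and $f(0)=1$. By Fact C.4, for some $p'$ it is a convex combination of the polynomials $(1+\zeta)^l(1-\zeta)^{p'-l}$.

As $N\to\infty$ through even integers, each of these is a limit of real degree-$p'$ divisors $g$ of $1-\zeta^N$ with $g(0)=1$. To see this, replace the multiple roots $\pm1$ by the nearest conjugate pairs of $N$th roots of unity, keeping one real root when the multiplicity is odd. Fix $N>p'$ so that a convex combination of such divisors is within $1/16$ of $f$.

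For each of these $g$, we have $\zeta^{p'}g(1/\zeta)=\chi g(\zeta)$ with $\chi\in\{\pm1\}$. Put
$$q(\zeta)=\chi\Big(\frac{1-\zeta^N}{g(\zeta)}-1\Big),$$
a nonzero polynomial with $q(0)=0$. With $\zeta=\sigma_mz^j$ and $\theta'<1$, define
$$\beta_m=[g(\theta'\zeta)],\qquad d_m=[q(\zeta)\zeta^{p'}g(\theta'/\zeta)].$$
The polynomial of $\beta_m$ has no zero in the closed disk, and (1) again gives the orthogonality. As $\theta'\to1$, the vector $\beta_m+d_m$ tends to $[1-\zeta^N]$. So $\|\beta+d\|\le2$ for $\theta'$ near $1$.

Include the models with $-\sigma$ as well. Taking half differences extracts the odd part in $\zeta$, which for $f$ is $2R\zeta$. Thus (b) holds for a fixed $\theta'$ close enough to $1$.

**Constants.** In both cases, the nonzero entries of the matrices $\beta$ and the last nonzero entries of the vectors $d_m$ lie in a fixed finite set. The polynomials are uniformly bounded above and below in modulus on the disk. The norms $\|d\|$ are uniformly bounded, and all supports end at most a constant $\nu$ beyond $j$. This determines $\epsilon_0$, $B$ and $\nu$. Finally, choose $\eta_0$ small enough for the $\beta$-min condition and for $\eta_0\|d\|\le1$, which gives (a). ∎

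## Appendix C. Some known results used in the proofs

**Fact C.1 (Gaussian bilinear forms).** Let $V,V'\in\mathbb R^T$ be centred and jointly Gaussian, each with covariance of operator norm at most $H$. Diagonalisation gives
$$V^\top V'-\mathbb EV^\top V'=\sum_i\lambda_i(g_i^2-1),\qquad\max_i|\lambda_i|\le H,\qquad\sum_i\lambda_i^2\le TH^2,$$
with independent standard Gaussian $g_i$. This variable has the following properties.

- Its variance is at most $2TH^2$.
- For $0<x\le1$, its modulus exceeds $xTH$ with probability at most $2e^{-cTx^2}$ (Bernstein's inequality; Vershynin, 2018).
- After standardisation, its distribution function is within $CH/\sqrt{\operatorname{Var}}$ of the standard normal one (Berry–Esseen). The same bound holds for a sum of independent such variables.

We apply this to $U_m$ and to vectors $X_md$, whose covariance has norm at most $\|d\|_1^2/\epsilon^2$.

**Fact C.2 (Bohr, 1914).** If $f=\sum_jf_jz^j$ is analytic with $|f|\le1$ on the open disk, then $\sum_j|f_j|r^j\le1$ for $r\le1/3$.

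**Fact C.3 (Hardy; see Duren, 1970).** For $f\in H^1$, we have $\sum_j|f_j|/(j+1)\le\pi\|f\|_{H^1}$. The derivative of a Blaschke product of degree $p$ has $H^1$ norm $p$. Hence the coefficients of the product have $\ell_1$ norm at most $1+\pi p$.

**Fact C.4 (Bernstein; see Powers and Reznick, 2000).** A real polynomial that is strictly positive on $[-1,1]$ is, for some $p$, a nonnegative combination of $(1+z)^l(1-z)^{p-l}$, $0\le l\le p$.
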